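\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}[1]{\alpha^{(#1)}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\A}{\mathcal{A}}

\title{Multi-Timescale Stochastic Approximation without Square-Summability:\\ Exactly Which Iterates Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deb, Ganesh and Bhatnagar proved that $N$-timescale stochastic approximation converges almost surely under a hierarchy of ODE conditions, provided the noise has finite conditional variance and all $N$ step-size sequences are square-summable. We keep their ODE conditions, remove the summability assumption, and ask only for a conditional $p$-th moment of the noise, for some $p>1$. The iterates then converge in $L^p$. For each $k$ we determine exactly which step sizes guarantee almost sure convergence of the $k$-th iterate. For nonincreasing step sizes, the condition is that the step size of that iterate be $p$-summable, however slowly the steps of the faster iterates tend to zero. In particular, slow iterates can converge almost surely while the fast iterates that drive them are almost surely unbounded. For arbitrary step sizes, the condition is $p$-summability of an explicit effective step size. The proof dominates the nonlinear system by a triangular system of scalar linear recursions. We apply the results to gradient temporal difference learning with momentum, Markovian samples and heavy-tailed rewards.
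\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic approximation (SA) \cite{RM} searches for a zero of a map $h$ that can be evaluated only up to noise, by iterating
\[
x_{n+1}=x_n+\alpha_n\big(h(x_n)+M_{n+1}\big).
\]
The update of the parameter of interest often depends on auxiliary quantities that must also be learned, such as a critic or a momentum vector. One then runs $N$ coupled recursions with step sizes of different orders, $\al1_n\gg\dots\gg\al N_n$.

Borkar \cite{Borkar} proved convergence for $N=2$ assuming that the iterates are stable, that is, almost surely bounded. Borkar and Meyn \cite{BM} gave a test for stability when $N=1$, based on a scaling limit of $h$, and Lakshminarayanan and Bhatnagar \cite{LB} extended it to $N=2$. Deb, Ganesh and Bhatnagar \cite[Theorem 1]{DGB} obtained stability and almost sure convergence for every $N$. Their theorem is the one we improve.

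In all these results every step-size sequence is square-summable. The restriction bears hardest on the fastest recursion, whose limit is usually of least interest. For power laws $\al j_n=n^{-a_j}$, it confines all $N$ exponents to $(1/2,1]$. Deb et al.\ observe that such steps slow their algorithms down, and they run their experiments with steps outside the scope of their theorem. The usual proof cannot be adapted to larger steps, because it begins by bounding the whole iterate vector. With finite-variance noise and $a_1<1/2$, that vector can be almost surely unbounded.

We show that almost sure boundedness of the fast iterates is unnecessary. Suppose that the ODE conditions of \cite{DGB} hold, that the noise has a conditional $p$-th moment, and that the steps tend to zero on separated timescales. Then all iterates converge in $L^p$. If the steps are nonincreasing, almost sure convergence of the $k$-th iterate is guaranteed if and only if
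\[
\sum_n\big(\al k_n\big)^p<\infty .
\]
We also find the necessary and sufficient condition without monotonicity. The theorem of \cite{DGB} is the sufficiency statement for $p=2$ and $k=1$.

Recent almost sure results for two timescales still work in a regime where all iterates are bounded. Mahadevan, Chen, Liu and Zhang \cite{MCLZ} treat Markov noise by bounding the fast iterate in terms of the running maximum of the slow one. Such a bound is false in our setting (Section~\ref{sec:examples}). On the other hand, they allow noncompact Markov chains, which we do not treat. Vidyasagar \cite{Vid} assumes exponential stability and square-summability of both steps, and the earlier work of Tadi\'c \cite{Tadic} on general noise assumes boundedness. Mean-square rates are known under strong monotonicity or contraction \cite{SC,Chandak}, moment bounds under the Borkar--Meyn test for one timescale \cite{BM,BCDKM}, and weak convergence without square-summability under tightness \cite{KY}.

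For one timescale, the condition $\sum_n\alpha_n^{1+p/2}<\infty$ with $p\ge2$ is classical \cite{Benaim}. Nguyen, Nguyen, Nguyen and Maguluri \cite{NNNM} obtain almost sure convergence with $p$-summable steps under a drift condition. Summability of the slow step alone is known to suffice for some particular algorithms with a linear fast recursion, such as the stochastic heavy ball method \cite{LY}. We know of no earlier result of this kind under general ODE conditions, even for $N=p=2$.

Our proof uses several classical devices: converse Lyapunov functions and their smoothing \cite{Yoshizawa,Wilson}, comparison by vector Lyapunov functions \cite{Bellman}, and moment estimates for a reflected random walk with negative drift \cite{KW}. The main new step is Proposition~\ref{prop:comp}, a comparison inequality that contains no feedback from slow variables to fast ones.

Section~\ref{sec:assume} gives the assumptions, and Section~\ref{sec:main} states the results, with examples and a proof sketch. The proofs are in Section~\ref{sec:proof}. Section~\ref{sec:rl} treats temporal difference learning, and Section~\ref{sec:concl} lists open questions.

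\section{Notations and Assumptions}
\label{sec:assume}

We study the recursions
\begin{equation}
\label{eq:sa}
x^{(j)}_{n+1}=x^{(j)}_n+\al j_n\big(h^{(j)}(x_n)+M^{(j)}_{n+1}\big),\qquad 1\le j\le N,
\end{equation}
where $x=(x^{(1)},\dots,x^{(N)})$ and the block $x^{(j)}$ lies in $\R^{d_j}$. We stack $h$ and $M$ in the same way, and write $x^{\ge k}=(x^{(k)},\dots,x^{(N)})$ and $x^{>k}=x^{\ge k+1}$. The Euclidean norm is $|\cdot|$, and $\jb v=(1+|v|^2)^{1/2}$. The vector $x^{>N}$ is empty, so $\jb{x^{>N}}=1$.

Fix $p\in(1,\infty)$ and put $q=\min(p,2)$. The $L^p$ norm is $\|\cdot\|_p$. The sequences $x_n$ and $M_n$ are adapted to a filtration $(\mathcal F_n)$, and $\E_n=\E[\,\cdot\mid\mathcal F_n]$. The letter $C$ denotes deterministic constants that do not depend on the time index and may change from line to line.

\begin{itemize}
\item[\textbf{(A:1)}] The map $h$ is Lipschitz.
\item[\textbf{(A:2)}] We have $\E|x_0|^p<\infty$ and, for deterministic numbers $K$ and $\zeta_n\ge0$,
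\[
\E_n|M_{n+1}|^p\le K\jb{x_n}^p,\qquad |\E_nM_{n+1}|\le\zeta_n\jb{x_n}.
\]
\item[\textbf{(A:3)}] (i) The step sizes are deterministic and positive, and $\sum_n\al j_n=\infty$ for each $j$.

(ii) The sequence $\delta_n:=\al1_n+\sum_{j<N}\al{j+1}_n/\al j_n+\zeta_n$ tends to zero.
\end{itemize}
By induction, each $x_n$ is in $L^p$. The main theorem of \cite{DGB} has $p=2$ and $\zeta_n=0$, and also requires $\sum_n(\al1_n)^2<\infty$. For almost sure statements, the moment assumption on $x_0$ can be removed by conditioning on the events $\{|x_0|\le r\}$.

It remains to state the ODE conditions and our step-size criterion. We first describe them for three blocks.

\subsection{The 3-Timescale Case}

Each block has a reduced vector field, obtained by freezing the slower blocks and placing the faster ones at equilibrium. If $\lambda^{(j)}$ denotes the equilibrium of the $j$-th reduced field, these fields are $g^{(1)}=h^{(1)}$ and
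\[
g^{(2)}(y,u)=h^{(2)}\big(\lambda^{(1)}(y,u),y,u\big),\qquad
g^{(3)}(y)=h^{(3)}\big(\lambda^{(1)}(\lambda^{(2)}(y),y),\lambda^{(2)}(y),y\big).
\]
The ODE conditions ask that these fields and their scaling limits have globally asymptotically stable equilibria.

To motivate the criterion, consider a unit of noise that enters block $j$ at time $l$. It displaces the block by $\al j_l$, and the displacement then decays on the clock $\tau_j(l,n)=\sum_{i=l}^{n-1}\al j_i$. If the decay rate is $\gamma>0$, a slower recursion that reads block $j$ with weights $b_n\ge0$ accumulates
\begin{equation}
\label{eq:B}
(B_jb)_l=\al j_l\sum_{n>l}e^{-\gamma\tau_j(l+1,n)}\,b_n .
\end{equation}
Noise can reach the third block directly, through block 2, through block 1, or through block 1 and then block 2. The effective step size of the third block is therefore
\[
\al3+B_2\al3+B_1\al3+B_1B_2\al3 .
\]

\subsection{The $N$-Timescale Case}

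The next two assumptions are those of \cite{DGB}. We write them recursively, in the form spelled out there for $N=3$. Let $\Lambda_0$ and $\Lambda_0^\infty$ be the identity map. At level $k$, write $y=x^{(k)}$ and $u=x^{>k}$.

\begin{itemize}
\item[\textbf{(B.N.k)}] As $c\to\infty$, the maps $c^{-1}h^{(k)}(c\Lambda^\infty_{k-1}(y,u))$ converge locally uniformly to a map $g^{(k)}_\infty(y,u)$. For each $u$, the ODE $\dot y=g_\infty^{(k)}(y,u)$ has a globally asymptotically stable equilibrium $\lambda_\infty^{(k)}(u)$. The map $\lambda_\infty^{(k)}$ is Lipschitz and vanishes at $0$. Set $\Lambda_k^\infty(u)=\Lambda^\infty_{k-1}(\lambda_\infty^{(k)}(u),u)$.
\item[\textbf{(C.N.k)}] Let $g^{(k)}(y,u)=h^{(k)}(\Lambda_{k-1}(y,u))$. For each $u$, the ODE $\dot y=g^{(k)}(y,u)$ has a globally asymptotically stable equilibrium $\lambda^{(k)}(u)$, and $\lambda^{(k)}$ is Lipschitz. Set $\Lambda_k(u)=\Lambda_{k-1}(\lambda^{(k)}(u),u)$.
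\end{itemize}
We write \textbf{(B)} and \textbf{(C)} when these hold for all $1\le k\le N$. At level $N$ there is no parameter $u$. Thus $\lambda^{(N)}_\infty=0$, and $x_*:=\Lambda_N$ is a single point, the unique zero of $h$.

Define the \emph{effective step size} of block $k$ by
\[
\beta^{(k)}=(I+B_1)(I+B_2)\cdots(I+B_{k-1})\,\al k,\qquad \beta^{(1)}=\al1 .
\]
It depends on the step sizes and on $\gamma$, but not on $h$ or the noise. Our criterion is the following.
\begin{itemize}
\item[\textbf{(S.k)}] For every $\gamma>0$, $\sum_n(\beta^{(k)}_n)^p<\infty$.
\end{itemize}

Suppose that $\delta_n$ is bounded. Then $\al j_n\le C(1-e^{-\gamma\al j_n})$, and telescoping gives
\begin{equation}
\label{eq:kernel}
\sup_l\sum_{n>l}\al j_ne^{-\gamma\tau_j(l+1,n)}<\infty,\qquad
\sup_n\sum_{l<n}\al j_le^{-\gamma\tau_j(l+1,n)}<\infty .
\end{equation}
Hence $b=O(\al j)$ implies $B_jb=O(\al j)$. In particular $(I+B_k)\al{k+1}=O(\al k)$, and so $\beta^{(k+1)}\le C\beta^{(k)}$. It follows that all effective steps are finite and that (S.k) implies (S.i) for every $i\ge k$.

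\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Assume (A:3), and let $1\le k\le N$.
\begin{enumerate}
\item[(a)] Under (A:1), (A:2), (B) and (C), we have $\E|x_n-x_*|^p\to0$.
\item[(b)] If (S.k) also holds, then $x_n^{\ge k}\to x_*^{\ge k}$ almost surely.
\item[(c)] If (S.k) fails, then for any dimensions $d_1,\dots,d_N\geq1$ there are a linear map $h$ and independent symmetric noise that satisfy the hypotheses of (a), for which $\sup_n|x_n^{(k)}|=\infty$ almost surely.
\item[(d)] If $\al1,\dots,\al{k-1}$ are eventually nonincreasing, then (S.k) is equivalent to $\sum_n(\al k_n)^p<\infty$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) follow by letting $\varepsilon\downarrow0$ in the next two theorems. These need $\delta_n$ only to be small, so they also cover small constant steps on the fast timescales.

\begin{theorem}[Stability in $L^p$]
\label{thm:lp}
Assume (A:1), (A:2), (A:3)(i), (B) and (C). For each $\varepsilon\in(0,1]$ there is $\delta>0$, depending only on $h,p,K,\varepsilon$, such that $\limsup_n\delta_n<\delta$ implies
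\[
\limsup_n\|x_n-x_*\|_p\le2\varepsilon .
\]
\end{theorem}

\begin{theorem}[Almost sure bound]
\label{thm:as}
The number $\delta$ in Theorem~\ref{thm:lp} can be chosen so that $\limsup_n\delta_n<\delta$ and (S.k) together imply
\[
\limsup_n|x_n^{\ge k}-x_*^{\ge k}|\le\varepsilon\quad\text{almost surely.}
\]
\end{theorem}

The bias allowed in (A:2) lets us include Markovian sampling through the standard Poisson equation argument \cite{BMP}.

\begin{theorem}
\label{thm:markov}
Let $Y_n$ be a finite irreducible Markov chain with respect to $(\mathcal F_n)$. In \eqref{eq:sa}, replace $h(x_n)$ by $H(x_n,Y_n)$, where $H$ is Lipschitz in $x$ and has stationary mean $h$. If $\al j_{n+1}/\al j_n\to1$ for every $j$, then parts (a) and (b) of Theorem~\ref{thm:main} remain true.
\end{theorem}

\subsection{Examples}
\label{sec:examples}

\begin{enumerate}
\item \textbf{Power laws.} Let $\al j_n=(n+1)^{-a_j}$ with $0<a_1<\dots<a_N\le1$. All blocks converge in $L^p$. Almost sure convergence of block $k$ is guaranteed exactly when $a_k>1/p$. For $p=2$, the slowest block thus needs $a_N>1/2$, whereas \cite{DGB} requires $a_1>1/2$.

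\item \textbf{Convergence without almost sure stability.} Take $N=p=2$, $a_1=1/3$, $a_2=1$, and any $h$ that satisfies (A:1), (B) and (C). Let the noise be i.i.d., symmetric and square integrable, with $\mathbb P(|M^{(1)}_n|>t)=t^{-3}$ for $t\ge1$. The second Borel--Cantelli lemma gives $\limsup_n\al1_n|M^{(1)}_{n+1}|=\infty$, so $x_n$ is almost surely unbounded by \eqref{eq:sa}. By Theorem~\ref{thm:main}, $x_n^{(2)}$ nevertheless converges almost surely. Hence $x_n^{(1)}$ is almost surely unbounded.

\item \textbf{Irregular steps.} Monotonicity cannot be dropped from part (d). For $n\ge16$, put $\ell_n=\log\log n$ and $\al2_n=1/n$. Let $\al1_n=1/\ell_n$ when $n$ is a power of two, and $\al1_n=\ell_n/n$ otherwise. These steps satisfy (A:3), and $\al2$ is $p$-summable. For $l=2^i$ large, the steps $\al1_n$ with $l<n<2l$ sum to more than one, and $\al2_n\ge\al1_n/\ell_{2l}$ in that range. Thus $(B_1\al2)_l\ge e^{-\gamma}/\ell_{2l}^2$, which is of order $(\log i)^{-2}$. So (S.2) fails for every $p$.
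\end{enumerate}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

\begin{enumerate}
\item \textbf{Signed Lyapunov functions.} For each reduced ODE we construct a smooth Lyapunov function $U_k$ of linear growth. We let it be slightly negative near equilibrium, which leaves a strictly negative spare term in its drift everywhere.
\item \textbf{Triangular comparison.} The spare term absorbs the motion of the slower blocks and the second-order effect of the noise. What remains is a linear inequality in which $U_k$ is driven only by $U_1,\dots,U_{k-1}$ and by a martingale difference with an added negative drift. This gives the $L^p$ estimates.
\item \textbf{Summation by parts.} Along a chain of blocks ending at $k$, the noise receives total weight at most a multiple of $\beta^{(k)}$. Under (S.k), the weighted noise has vanishing upward fluctuations. Since only an upper bound on $U_k$ is needed, this proves almost sure convergence.
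\item \textbf{Necessity.} If (S.k) fails, rare large impulses sent along one such chain make block $k$ unbounded.
\end{enumerate}

\section{Proof of the Main Results}
\label{sec:proof}

\subsection{A triangular comparison inequality}

Assume (A:1), (A:2), (A:3)(i), (B) and (C). Put
\[
D_k=|x^{(k)}-\lambda^{(k)}(x^{>k})|,\qquad \bar D_k=\sum_{j<k}D_j,\qquad R_k=\jb{x^{\ge k}}.
\]
The maps $\Lambda_j$ are Lipschitz, so $|\Lambda_{j-1}(x^{\ge j})-\Lambda_j(x^{>j})|\le CD_j$. Also, $\Lambda_{k-1}(x^{\ge k})$ agrees with $x$ in blocks $k,\dots,N$. Telescoping over $j<k$ and over $j\ge k$, we find $C_0\ge1$ such that
\begin{gather}
|x-\Lambda_{k-1}(x^{\ge k})|\le C_0\bar D_k,\qquad |x^{\ge k}-x_*^{\ge k}|\le C_0\sum_{i\ge k}D_i,\label{eq:geo1}\\
R_1\le C_0(\bar D_k+R_k),\qquad R_k\le C_0\Big(1+\sum_{i\ge k}D_i\Big),\qquad R_k\le C_0(D_k+R_{k+1}).\label{eq:geo2}
\end{gather}

In the next two lemmas, fix $k$ and write $v=(y,u)=x^{\ge k}$. Let $\Phi_t$ be the flow of the Lipschitz field $G(v)=(g^{(k)}(y,u),0)$.

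\begin{lemma}
\label{lem:uniform}
For each $\eta\in(0,1)$ there is $T>0$ such that $D_k(\Phi_Tv)\le\eta\jb v$ for all $v$.
\end{lemma}

\begin{proof}
For a map $f$, write $f_c=c^{-1}f(c\,\cdot)$. We first show, by induction on $j$, that $g^{(j)}_c\to g^{(j)}_\infty$, $\lambda_c^{(j)}\to\lambda_\infty^{(j)}$ and $(\Lambda_j)_c\to\Lambda_j^\infty$ locally uniformly. Convergence of $(\Lambda_{j-1})_c$, together with (A:1) and (B), gives the first limit. For fixed $u$, the points $\lambda_c^{(j)}(u)$, $c\geq1$, are bounded. Each of their limit points as $c\to\infty$ is a zero of $g_\infty^{(j)}(\cdot,u)$, and hence equals $\lambda_\infty^{(j)}(u)$. The maps $\lambda^{(j)}_c$ have a common Lipschitz constant, so this convergence is locally uniform. The third limit follows by composition.

Consider the compact set of parameters $\pi=(c,u)$ with $c\in[1,\infty]$ and $|u|\le1$. The fields $g_c^{(k)}(\cdot,u)$ are uniformly Lipschitz and depend continuously on $\pi$. Their globally asymptotically stable equilibria $e_\pi=\lambda_c^{(k)}(u)$ also depend continuously on $\pi$. Denote their flows by $\varphi^\pi_t$.

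Fix $\pi_0$, and let $\mathcal B$ be the closed ball of radius $1+|e_{\pi_0}|$ about $e_{\pi_0}$. A globally asymptotically stable equilibrium attracts compact sets uniformly. So there is $T_0>0$ such that $|\varphi_t^{\pi_0}(y)-e_{\pi_0}|\le\eta/3$ for $y\in\mathcal B$ and $t\ge T_0$. By continuous dependence, every $\pi$ near $\pi_0$ satisfies $|e_\pi-e_{\pi_0}|\le\eta/3$ and
\[
|\varphi_t^\pi(y)-e_{\pi_0}|\le2\eta/3\qquad(y\in\mathcal B,\ T_0\le t\le2T_0).
\]
In particular $\varphi^\pi_{T_0}$ maps $\mathcal B$ into itself, so this bound holds for all $t\ge T_0$. A finite cover now gives one $T$ such that $|\varphi_T^\pi(y)-e_\pi|\le\eta$ for all $\pi$ and all $|y|\le1$. Apply this to $v/c$ with $c=\jb v$, and multiply by $c$.
\end{proof}

\begin{lemma}
\label{lem:lyap}
For each $\sigma\in(0,1)$ there are constants $\gamma,\kappa,C>0$ and a smooth, Lipschitz, real-valued function $U$ such that, for all $v$ and $\Delta$,
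\begin{gather}
D_k(v)\le U(v)+\sigma\jb v,\label{eq:La}\\
\nabla U(v)\cdot G(v)\le-\gamma U(v)-\kappa\jb v,\label{eq:Lb}\\
|U(v+\Delta)-U(v)-\nabla U(v)\cdot\Delta|\le C\min\big(|\Delta|,\ |\Delta|^q\jb v^{1-q}\big).\label{eq:Lc}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:uniform} with $\eta=\sigma/(4C_0)$. By \eqref{eq:geo2},
\[
D_k(\Phi_Tv)\le\tfrac12D_k(v)+\tfrac\sigma4\jb u .
\]
The flow leaves $u$ fixed, so the Lipschitz function $F=(D_k-\frac\sigma2\jb u)_+$ satisfies $F(\Phi_Tv)\le F(v)/2$. Define $\gamma$ by $e^{2\gamma T}=2$, and set
\[
V(v)=\sup_{t\ge0}e^{2\gamma t}F(\Phi_tv)=\max_{0\le t\le T}e^{2\gamma t}F(\Phi_tv).
\]
The second expression shows that $V$ is Lipschitz. The first gives $V\ge F\ge0$ and $V(\Phi_tv)\le e^{-2\gamma t}V(v)$.

Put $W=V-\frac\sigma4\jb u$, so that $D_k\le W+\frac{3\sigma}4\jb u$. By \eqref{eq:geo2},
\[
\jb v\le C_0(V+2\jb u)\le\frac{8C_0}{\sigma}\Big(V+\frac\sigma4\jb u\Big).
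\]
Since $W$ is Lipschitz and $\Phi_tv=v+tG(v)+o(t)$, we obtain, with $\kappa=\gamma\sigma/(16C_0)$,
\begin{equation}
\label{eq:dini}
\limsup_{t\downarrow0}\frac{W(v+tG(v))-W(v)}t\le-2\gamma V
=-\gamma W-\gamma\Big(V+\frac\sigma4\jb u\Big)\le-\gamma W-2\kappa\jb v .
\end{equation}

We now smooth $W$ at a scale proportional to $\jb v$. Let $\chi$ be a smooth probability density supported in the unit ball. For $\rho\in(0,1/2)$, set
\[
v_z=v+\rho\jb vz,\qquad U(v)=\int W(v_z)\chi(z)\,dz .
\]
For $|z|\le1$ and $t>0$, and with constants independent of $\rho$,
\[
|U(v)-W(v)|\le C\rho\jb v,\qquad |(v+tG(v))_z-v_z-tG(v_z)|\le Ct\rho\jb v .
\]
Apply \eqref{eq:dini} at $v_z$ and integrate. The difference quotients are bounded uniformly in $z$ and $t$, so Fatou's lemma gives
\[
\nabla U(v)\cdot G(v)\le-\gamma U(v)-2\kappa(1-\rho)\jb v+C\rho\jb v .
\]
Fixing $\rho$ small enough proves \eqref{eq:La} and \eqref{eq:Lb}.

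Let $d$ be the dimension of $v$. Then $U(v)$ is the integral of $W(w)$ against the kernel $(\rho\jb v)^{-d}\chi((w-v)/(\rho\jb v))$. The $v$-derivatives of this kernel of order $i=1,2$ are $O(\jb v^{-d-i})$. They are supported in a ball of volume $O(\jb v^d)$, on which $|W|=O(\jb v)$. Hence $|\nabla U|\le C$ and $|\nabla^2U|\le C/\jb v$. The left side of \eqref{eq:Lc} is therefore at most $C|\Delta|$ always, and at most $C|\Delta|^2/\jb v$ when $|\Delta|\le\jb v/2$. As $1<q\le2$, these two bounds imply \eqref{eq:Lc}.
\end{proof}

\begin{proposition}
\label{prop:comp}
For each $\varepsilon\in(0,1]$ there are Lipschitz functions $U_1,\dots,U_N$ and positive constants $\gamma_k,c_k,\kappa,\delta,C$, depending only on $h,p,K,\varepsilon$, with the following properties. For all $x$ and $k$,
\begin{equation}
\label{eq:error}
|x^{\ge k}-x_*^{\ge k}|\le\varepsilon+2C_0\sum_{i\ge k}U_i(x).
\end{equation}
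Whenever $\delta_n\le\delta$, we have $\gamma_k\al k_n\le1/2$ and
\begin{equation}
\label{eq:comp}
U_k(x_{n+1})\le(1-\gamma_k\al k_n)U_k(x_n)+\al k_n\Big(c_k\sum_{j<k}U_j(x_n)+\xi^{(k)}_{n+1}-\kappa\jb{x_n}\Big),
\end{equation}
where $\xi^{(k)}_{n+1}$ is $\mathcal F_{n+1}$-measurable, $\E_n\xi^{(k)}_{n+1}=0$ and $\E_n|\xi^{(k)}_{n+1}|^p\le C\jb{x_n}^p$.
\end{proposition}

\begin{proof}
Let $U_k,\gamma_k,\kappa_k$ be given by Lemma~\ref{lem:lyap} at level $k$, with a parameter $\sigma_k\le\varepsilon/(2NC_0^2)$ to be chosen below. Note that $C_0\sum_j\sigma_j\le1/2$.

Sum \eqref{eq:La} over the levels $i\ge k$, and use $R_i\le R_k$ and the second inequality of \eqref{eq:geo2}. This gives
\[
\sum_{i\ge k}D_i\le2\sum_{i\ge k}U_i+2C_0\sum_{i\ge k}\sigma_i,
\]
and \eqref{eq:error} follows from \eqref{eq:geo1}. Summing instead over $j<k$, and using $R_j\le R_1$ and the first inequality of \eqref{eq:geo2}, gives
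\begin{equation}
\label{eq:fast}
\bar D_k\le2\sum_{j<k}U_j+2C_0\Big(\sum_{j<k}\sigma_j\Big)R_k .
\end{equation}

Suppose that $\delta_n\le1$. Write $\alpha=\al k_n$ and $\Delta=x^{\ge k}_{n+1}-x^{\ge k}_n$, and evaluate functions at $x_n$ unless stated otherwise. We have $\alpha\le\delta_n$, and $\al i_n\le\delta_n\alpha$ for $i>k$. So (A:1), (A:2) and \eqref{eq:geo1} give
\begin{equation}
\label{eq:incr}
\E_n|\Delta|^p\le C(\alpha R_1)^p,\qquad |\E_n\Delta-\alpha G|\le C\alpha(\bar D_k+\delta_nR_1).
\end{equation}
By Jensen's inequality, the remainder in \eqref{eq:Lc} has conditional expectation at most
\[
C\min\big(\alpha R_1,\ (\alpha R_1)^qR_k^{1-q}\big).
\]
If $\bar D_k\ge R_k$, then $R_1\le2C_0\bar D_k$, and the first entry is at most $C\alpha\bar D_k$. Otherwise $R_1\le2C_0R_k$, and the second entry is at most $C\alpha\delta_n^{q-1}R_k$. Combining this with \eqref{eq:Lb}, \eqref{eq:incr} and \eqref{eq:geo2}, we get
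\begin{equation}
\label{eq:drift}
\frac{\E_nU_k(x_{n+1})-U_k}{\alpha}\le-\gamma_kU_k-\kappa_kR_k+C_k\bar D_k+C_k\delta_n^{q-1}R_k .
\end{equation}

The constants $\gamma_k,\kappa_k,C_k$ depend on $\sigma_k$, but on no other $\sigma_j$. We may therefore choose $\sigma_N,\sigma_{N-1},\dots,\sigma_1$, in that order, so that
\[
2C_0(C_k+\kappa_k)\sum_{j<k}\sigma_j\le\kappa_k/3\qquad\text{for every }k.
\]
Then choose $\delta\le1$ with $C_k\delta^{q-1}\le\kappa_k/3$ and $\gamma_k\delta\le1/2$ for every $k$. Let $\delta_n\le\delta$. Since $R_k\ge R_1/C_0-\bar D_k$, the right side of \eqref{eq:drift} is at most
\[
-\gamma_kU_k-\frac{\kappa_k}{3C_0}R_1-\frac{\kappa_k}3R_k+(C_k+\kappa_k)\bar D_k
\le-\gamma_kU_k-\frac{\kappa_k}{3C_0}R_1+2(C_k+\kappa_k)\sum_{j<k}U_j,
\]
where we used \eqref{eq:fast}. This proves \eqref{eq:comp} with $c_k=2(C_k+\kappa_k)$, $\kappa=\min_k\kappa_k/(3C_0)$ and
\[
\xi^{(k)}_{n+1}=\big(U_k(x_{n+1})-\E_nU_k(x_{n+1})\big)/\al k_n .
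\]
The moment bound on $\xi^{(k)}_{n+1}$ follows from \eqref{eq:incr}, because $U_k$ is a Lipschitz function of $x^{\ge k}$.
\end{proof}

\subsection{Showing stability in $L^p$ (Theorem~\ref{thm:lp})}

Take the objects of Proposition~\ref{prop:comp}. We will decrease $\delta$ once more below. Fix $m$ such that $\delta_n\le\delta$ for all $n\ge m$. For sequences indexed by $n\ge m$, define
\[
P_j(l,n)=\prod_{i=l}^{n-1}(1-\gamma_j\al j_i),\qquad (\A_jf)_n=\sum_{l=m}^{n-1}P_j(l+1,n)\al j_lf_l .
\]
The weights in $\A_j$ are nonnegative, are at most $\delta$, and have sum at most $1/\gamma_j$. By (A:3)(i), $P_j(l,n)\to0$ as $n\to\infty$, so $\A_j$ maps null sequences to null sequences.

Put $f_n^{(j)}=\xi^{(j)}_{n+1}-\kappa\jb{x_n}$. Iterating \eqref{eq:comp} gives
\[
U_k(x_n)\le P_k(m,n)U_k(x_m)+c_k\sum_{j<k}\big(\A_kU_j(x_\cdot)\big)_n+(\A_kf^{(k)})_n .
\]
The operators preserve order, so we can substitute the corresponding bounds for $j<k$. By induction on $k$,
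\begin{equation}
\label{eq:chains}
U_k(x_n)\le t_n\jb{x_m}+\sum_{r\ge0}\ \sum_{j_0<\dots<j_r=k}c_{j_1}\cdots c_{j_r}\big(\A_{j_r}\cdots\A_{j_0}f^{(j_0)}\big)_n ,
\end{equation}
where $t_n$ is a deterministic sequence, depending on $m$, that tends to zero.

The right side only increases if each $f^{(j)}_n$ is replaced by $\xi^{(j)}_{n+1}$. For martingale differences $Z_l$, Burkholder's inequality \cite{Burkholder} gives
\[
\Big\|\sum_lZ_l\Big\|_p\le C\Big\|\Big(\sum_lZ_l^2\Big)^{1/2}\Big\|_p\le C\Big(\sum_l\|Z_l\|_p^q\Big)^{1/q}.
\]
Apply this to the innermost operator of each chain, whose weights have $q$-th powers summing to at most $\delta^{q-1}/\gamma_{j_0}$. Apply Minkowski's inequality to the other operators. By \eqref{eq:error} with $k=1$, the numbers $e_n=\|x_n-x_*\|_p$ then satisfy
\[
e_n\le\varepsilon+Ct_n\|\jb{x_m}\|_p+\nu\Big(\jb{x_*}+\max_{m\le l<n}e_l\Big),\qquad n>m,
\]
where $\nu=C\delta^{1-1/q}$ and $C$ depends only on $h,p,K,\varepsilon$.

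Decrease $\delta$ so that $\nu\le1/4$ and $\nu\jb{x_*}\le\varepsilon/2$. The last inequality first shows that $\sup_ne_n<\infty$. Letting $n\to\infty$ and then $m\to\infty$, we find that $\bar e=\limsup_ne_n$ satisfies $\bar e\le\frac32\varepsilon+\frac14\bar e$. Hence $\bar e\le2\varepsilon$. \qed

\subsection{Showing almost sure convergence (Theorem~\ref{thm:as})}

We keep the notation above. Call a real sequence $z$ \emph{negligible from above} if
\[
\lim_{L\to\infty}\ \sup_{I\subset[L,\infty)}\ \sum_{n\in I}z_n=0,
\]
where $I$ ranges over finite intervals of integers, including the empty one.

\begin{lemma}
\label{lem:lindley}
Let $b_n\ge0$ be deterministic, with $\sum_nb_n^p<\infty$. Then $(b_nf_n^{(j)})$ is almost surely negligible from above, for every $j$.
\end{lemma}

\begin{proof}
Put $z_n=b_nf^{(j)}_n$ and $s_n=b_n\jb{x_n}$. Then $\E_nz_n=-\kappa s_n$ and $\E_n|z_n|^p\le Cs_n^p$. By Theorem~\ref{thm:lp}, $\sum_n\E s_n^p<\infty$.

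For $L\ge m$, define $Q_L=0$ and $Q_{n+1}=(Q_n+z_n)_+$. Then $\sup_{n\ge L}Q_n$ is the supremum in the definition above. For $Q\ge0$ and $z\in\R$,
\[
(Q+z)_+^p\le Q^p+pQ^{p-1}z+C\big(|z|^p+\mathbf 1_{\{p>2\}}Q^{p-2}z^2\big).
\]
For $p\le2$ this follows from H\"older continuity of the derivative of $t_+^p$, and for $p>2$ from Taylor's formula. Consequently
\[
\E_nQ_{n+1}^p\le Q_n^p-p\kappa Q_n^{p-1}s_n+C\big(s_n^p+\mathbf 1_{\{p>2\}}Q_n^{p-2}s_n^2\big)\le Q_n^p+C's_n^p .
\]
To check the last step for $p>2$, note that the negative term absorbs $CQ_n^{p-2}s_n^2$ if $Cs_n\le p\kappa Q_n$. In the opposite case, $Q_n^{p-2}s_n^2$ is at most a constant times $s_n^p$.

Thus $Q_n^p-C'\sum_{l=L}^{n-1}s_l^p$ is a supermartingale. Stopping it when $Q_n$ first exceeds $\eta>0$ gives
\[
\mathbb P\Big(\sup_{n\ge L}Q_n>\eta\Big)\le C'\eta^{-p}\sum_{n\ge L}\E s_n^p\longrightarrow0\qquad(L\to\infty).
\]
The supremum over intervals is nonincreasing in $L$, so it tends to zero almost surely.
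\end{proof}

The next lemma is a one-sided version of Kronecker's lemma. For a positive sequence $b=O(\al j)$, define
\[
(\A_j^*b)_l=\al j_l\sum_{n>l}P_j(l+1,n)b_n,\qquad l\ge m.
\]
This sequence is again positive and $O(\al j)$. Products of sequences are taken termwise.

\begin{lemma}
\label{lem:transfer}
Let $f$ be a real sequence, and let $b$ be as above.
\begin{enumerate}
\item[(i)] If $(\A_j^*b)\,f$ is negligible from above, so is $b\,(\A_jf)$.
\item[(ii)] If $\al jf$ is negligible from above, then $\limsup_n(\A_jf)_n\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be a finitely supported unimodal sequence with values in $[0,1]$. Then $\omega_l=\int_0^1\mathbf 1_{\{\omega_l>t\}}\,dt$, and each level set is an interval. Hence, for any sequence $z$ and any $L\geq m$,
\begin{equation}
\label{eq:layer}
\sum_{l\ge m}\omega_lz_l\le\sum_{m\le l<L}\omega_l|z_l|+\sup_{I\subset[L,\infty)}\sum_{l\in I}z_l .
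\end{equation}
For (ii), take $z=\al jf$ and $\omega_l=P_j(l+1,n)\mathbf 1_{\{l<n\}}$. Let $n\to\infty$, and then $L\to\infty$.

For (i), put $T_l=\sum_{n>l}P_j(m,n)b_n$. These numbers are positive and finite, and they decrease to zero. For $m<n_1\le n_2$, exchanging the order of summation gives
\[
\sum_{n=n_1}^{n_2}b_n(\A_jf)_n=\sum_{l\ge m}\omega_l(\A_j^*b)_lf_l,\qquad
\omega_l=\frac{\big(T_{\max(l,n_1-1)}-T_{n_2}\big)_+}{T_l}.
\]
The weights lie in $[0,1]$. They increase up to $l=n_1-1$, decrease afterwards, and vanish for $l\ge n_2$. For fixed $l$, we have $\omega_l\le T_{n_1-1}/T_l\to0$ as $n_1\to\infty$, uniformly in $n_2$. Apply \eqref{eq:layer} with $z=(\A_j^*b)f$, and let $n_1\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Consider a chain $j_0<\dots<j_r=k$ in \eqref{eq:chains}, and put
\[
b=\A^*_{j_0}\cdots\A^*_{j_{r-1}}\al k,
\]
with $b=\al k$ if $r=0$. Take $\gamma=\min_j\gamma_j$ in \eqref{eq:B}. Since $P_j\le e^{-\gamma\tau_j}$, we have $b\le\beta^{(k)}$. By (S.k) and Lemma~\ref{lem:lindley}, $bf^{(j_0)}$ is almost surely negligible from above.

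Applying Lemma~\ref{lem:transfer}(i) $r$ times shows that the same holds for $\al k\,(\A_{j_{r-1}}\cdots\A_{j_0}f^{(j_0)})$. By Lemma~\ref{lem:transfer}(ii), the term of \eqref{eq:chains} belonging to this chain has limit superior at most zero. There are finitely many chains, so $\limsup_nU_k(x_n)\le0$ almost surely.

Since (S.k) implies (S.i) for $i\ge k$, the same holds for each $U_i$ with $i\geq k$. Now \eqref{eq:error} completes the proof.
\end{proof}

\subsection{Showing necessity (Theorem~\ref{thm:main}(c))}

If (S.k) fails, there are $\gamma>0$ and a chain $j_0<\dots<j_r=k$ such that
\[
b=B_{j_0}\cdots B_{j_{r-1}}\al k
\]
is not $p$-summable. It suffices to treat scalar blocks. Any additional coordinate $s$ can be given drift $-s$ and no noise.

Put $\mu=\gamma/4$. Let $h^{(j_i)}(x)=-\mu x^{(j_i)}+x^{(j_{i-1})}$ for $1\le i\le r$, and $h^{(j)}(x)=-\mu x^{(j)}$ for all other $j$. Every reduced field and every scaled reduced field equals $-\mu y$. So (A:1), (B) and (C) hold, with $x_*=0$.

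Choose $m$ such that $\al N_n\le\dots\le\al1_n\le1/(2\mu)$ for $n\ge m$, and define $P_j$ as before with every $\gamma_j$ equal to $\mu$. Take $x_0=0$, and let noise enter only block $j_0$, at times $l\ge m$. By linearity,
\[
x_n^{(k)}=\sum_{m\le l<n}\Gamma_{n,l}M^{(j_0)}_{l+1},
\]
where $\Gamma_{n,l}\ge0$ is the response of block $k$ to a unit impulse at time $l$. The numbers $g_l=\sup_n\Gamma_{n,l}$ satisfy $0<g_l\le\mu^{-r}\al{j_0}_l$. We claim that
\begin{equation}
\label{eq:response}
g_l\ge2^{-r-1}b_l\qquad(l\ge m).
\end{equation}

For $r=0$ we have $g_l=\al k_l=b_l$. For $r\ge1$, the response of block $j_{r-1}$ is
\[
\Gamma'_{n,l}=\sum_{l=l_0<l_1<\dots<l_r=n}\ \prod_{i=0}^{r-1}\al{j_i}_{l_i}P_{j_i}(l_i+1,l_{i+1}).
\]
For each tuple in this sum, $P_k(l+1,n)\ge2^{-r}\prod_{i<r}P_{j_i}(l_i+1,l_{i+1})$. Also $P_j^2\ge e^{-\gamma\tau_j}$, because $1-t\ge e^{-2t}$ on $[0,1/2]$. Therefore
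\[
2^{-r}b_l\le\sum_{n>l}P_k(l+1,n)\al k_n\Gamma'_{n,l}
=\sum_{n>l}P_k(l+1,n)\big(\Gamma_{n+1,l}-\Gamma_{n,l}+\mu\al k_n\Gamma_{n,l}\big).
\]
Since $\Gamma_{l+1,l}=0$ and $P_k(l+1,n)$ decreases from one, summation by parts bounds the contribution of the differences by $g_l$. The last term also contributes at most $g_l$, because $\sum_{n>l}\mu\al k_nP_k(l+1,n)\le1$. This proves \eqref{eq:response}.

The sequence $g_l$ is thus bounded and not $p$-summable. Choose numbers $a_l\ge g_l$ that tend to infinity so slowly that $\pi_l=(g_l/a_l)^p$ is not summable. Let the variables $M^{(j_0)}_{l+1}$ be independent, taking each of the values $\pm a_l/g_l$ with probability $\pi_l/2$, and the value zero otherwise. They have mean zero and $p$-th absolute moment one, so (A:2) holds.

Almost surely, infinitely many of these variables are nonzero. Condition on all their absolute values. If $M^{(j_0)}_{l+1}\ne0$, reversing its sign preserves the conditional law and changes the path $(x_n^{(k)})$ by $2a_l$ in supremum norm. Hence $\sup_n|x^{(k)}_n|\ge a_l$ with conditional probability at least $1/2$. Letting $l\to\infty$ through such indices gives $\mathbb P(\sup_n|x^{(k)}_n|=\infty)\ge1/2$. Each impulse response is bounded, so this is a tail event. By Kolmogorov's zero--one law it has probability one. \qed

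\subsection{Nonincreasing step sizes (Theorem~\ref{thm:main}(d))}

Since $\beta^{(k)}\ge\al k$, only one implication needs proof. We show that if $\alpha=\al j$ is eventually nonincreasing, $0\le b\le C\alpha$ and $b\in\ell^p$, then $B_jb\in\ell^p$. We already know that $(I+B_j)b=O(\al j)$, so this statement can be applied successively for $j=k-1,\dots,1$, starting from $b=\al k$.

The value $(B_jb)_l$ involves only indices $n\ge l$, so we may assume that $\alpha$ is nonincreasing throughout. Write $e_{ln}=e^{-\gamma\tau_j(l+1,n)}$. Splitting $\alpha_l=\alpha_n+(\alpha_l-\alpha_n)$ gives
\[
(B_jb)_l\le\sum_{n>l}e_{ln}\alpha_nb_n+Cw_l,\qquad w_l=\sum_{n>l}e_{ln}\alpha_n(\alpha_l-\alpha_n).
\]
By \eqref{eq:kernel} and $\alpha_n\le\alpha_l$, the matrix $(e_{ln}\alpha_n)_{l<n}$ has bounded row sums and bounded column sums. By Schur's test, the first term is in $\ell^p$.

For the second term, use $w_l\le C\alpha_l$ and the inequality $1-t\le C(1-t^{p-1})$ on $[0,1]$. We obtain
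\begin{align*}
\sum_lw_l^p&\le C\sum_{l<n}e_{ln}\alpha_n\alpha_l^{p-1}(\alpha_l-\alpha_n)
\le C\sum_{l<n}e_{ln}\alpha_l\alpha_n\big(\alpha_l^{p-1}-\alpha_n^{p-1}\big)\\
&=C\sum_i\big(\alpha_i^{p-1}-\alpha_{i+1}^{p-1}\big)
\Big(\sum_{l\le i}\alpha_le^{-\gamma\tau_j(l+1,i+1)}\Big)\Big(\sum_{n>i}\alpha_ne^{-\gamma\tau_j(i+1,n)}\Big).
\end{align*}
The two inner sums are bounded by \eqref{eq:kernel}, and the sum over $i$ then telescopes. Thus $w\in\ell^p$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Markovian sampling (Theorem~\ref{thm:markov})}

Let $\Pi$ be the transition matrix of $Y_n$. The Poisson equation $\hat H-\Pi\hat H=H-h$ has a solution $\hat H(x,\cdot)$ obtained by applying a fixed matrix to $H(x,\cdot)-h(x)$. This solution is Lipschitz in $x$. Set
\[
\tilde x_n^{(j)}=x_n^{(j)}+\al j_n\hat H^{(j)}(x_n,Y_n).
\]
Then $|\tilde x^{(j)}_n-x^{(j)}_n|\le C\al j_n\jb{x_n}$. In particular, $\jb{x_n}\le2\jb{\tilde x_n}$ from a deterministic time onward. The sequence $\tilde x_n$ satisfies \eqref{eq:sa} with noise
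\begin{align*}
\tilde M^{(j)}_{n+1}={}&M^{(j)}_{n+1}+\big[\hat H^{(j)}(x_n,Y_{n+1})-\Pi\hat H^{(j)}(x_n,Y_n)\big]+\big[h^{(j)}(x_n)-h^{(j)}(\tilde x_n)\big]\\
&+\Big[\frac{\al j_{n+1}}{\al j_n}\hat H^{(j)}(x_{n+1},Y_{n+1})-\hat H^{(j)}(x_n,Y_{n+1})\Big].
\end{align*}
The first bracket has conditional mean zero and is $O(\jb{x_n})$. The conditional $L^p$ norms of the other two are at most $\jb{x_n}$ times a deterministic null sequence. So (A:2) and (A:3) hold for $\tilde x_n$ from a deterministic time onward, and Theorem~\ref{thm:main} applies to it.

It follows that $\sup_n\E\jb{x_n}^p<\infty$, and hence $\E|\tilde x_n^{(j)}-x_n^{(j)}|^p\le C(\al j_n)^p$. This tends to zero for every $j$, which gives (a). Under (S.k) it is summable for $j\ge k$, which gives (b). \qed

\section{Application to Reinforcement Learning Algorithms}
\label{sec:rl}

We consider the momentum versions of the GTD2 and TDC algorithms \cite{Sutton} studied in \cite{DGB}. Let $s_n$ be the finite irreducible Markov chain generated by a fixed policy, and let $\mathcal F_n$ be the history up to time $n$. Assume that the rewards satisfy
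\[
\E_nr_{n+1}=\bar r(s_n),\qquad \E_n|r_{n+1}|^p\le K .
\]
Let $\phi_n=\phi(s_n)$ be the feature vector and $\gamma_0\in(0,1)$ the discount factor. With expectations taken in stationarity, put
\[
\bar A=\E[\phi_n(\gamma_0\phi_{n+1}-\phi_n)^\top],\qquad \bar b=\E[\bar r(s_n)\phi_n],\qquad \bar C=\E[\phi_n\phi_n^\top].
\]
We assume that $\bar A$ is nonsingular and $\bar C$ is positive definite. Both hold when the feature matrix has full column rank.

Write $\Psi_n=\big(r_{n+1}+\theta_n^\top(\gamma_0\phi_{n+1}-\phi_n)-\phi_n^\top u_n\big)\phi_n$. For a constant $w>0$ and deterministic initial values, the algorithms are
\begin{align*}
v_{n+1}&=v_n+\al1_n\big((\phi_n-\gamma_0\phi_{n+1})\phi_n^\top u_n+\iota\Psi_n-wv_n\big),\\
u_{n+1}&=u_n+\al2_n\Psi_n,\\
\theta_{n+1}&=\theta_n+\al3_nv_{n+1},
\end{align*}
where $\iota=0$ gives GTD2 and $\iota=1$ gives TDC.

\begin{theorem}
\label{thm:gtd}
Let $\al j_n=(n+1)^{-a_j}$ with $0<a_1<a_2<a_3\le1$. For both algorithms, $(v_n,u_n,\theta_n)\to(0,0,-\bar A^{-1}\bar b)$ in $L^p$. If $a_3>1/p$, then $\theta_n\to-\bar A^{-1}\bar b$ almost surely.
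\end{theorem}

\begin{proof}
Take $x=(v,u,\theta)$ and $Y_n=s_n$. In the first two blocks, let $H(x_n,s_n)$ be the conditional mean of the update direction. The remainders are martingale differences that satisfy (A:2). In the third block, take $H^{(3)}=v$ and $M^{(3)}_{n+1}=v_{n+1}-v_n$. This noise has conditional $L^p$ norm at most $C\al1_n\jb{x_n}$, so (A:2) holds with $\zeta_n=C\al1_n$.

The stationary mean field is
\[
h^{(1)}=-\bar A^\top u+\iota h^{(2)}-wv,\qquad h^{(2)}=\bar A\theta+\bar b-\bar Cu,\qquad h^{(3)}=v .
\]
The three reduced fields are affine. Their matrices in their own variables are $-wI$, $-\bar C$ and $-\bar A^\top\bar C^{-1}\bar A/w$, all of which are negative definite. The scaled fields are obtained by setting $\bar b=0$. Thus (B) and (C) hold, with $x_*=(0,0,-\bar A^{-1}\bar b)$. Apply Theorem~\ref{thm:markov} and Theorem~\ref{thm:main}(d).
\end{proof}

The corresponding results of \cite{DGB} assume independent samples, bounded rewards and $a_1>1/2$. Theorem~\ref{thm:gtd} allows a single trajectory, rewards of infinite variance, and arbitrarily small $a_1$ and $a_2$. If the rewards are bounded, then $p$ is arbitrary, and $\theta_n$ converges almost surely for all $0<a_1<a_2<a_3\le1$.

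\section{Conclusions}
\label{sec:concl}

Under the ODE conditions of \cite{DGB}, multi-timescale SA converges in $L^p$ with no summability condition on powers of the step sizes. Almost sure convergence is decided block by block by (S.k). For nonincreasing steps, this condition involves only the block's own step size.

The criterion is exact for the whole class of fields and noises considered. A particular algorithm, or a narrower class such as identically distributed noise, may converge under a weaker condition. Our constants come from a compactness argument and give no rate of convergence. It remains open here whether the blockwise criterion extends to the noncompact Markov noise of \cite{MCLZ}, or to step sizes chosen adaptively from the data.

\end{document}
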